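# A Short Proof of Truthful Feedback for Sanctioning Reputation Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Witkowski (2010) considers two buyers who receive binary signals about a seller who is either strategic or committed to cooperation. The signals are independent given the seller's type, and the strategic type cheats each buyer with positive probability. He proves that the linear program for truthful feedback payments is feasible if and only if both types have positive prior probability. We give a short proof of this result under the same assumptions. A buyer's belief matrix is invertible exactly when both types are possible, and its inverse then supplies the payments. The proof needs no auxiliary lemmas and no inequality between posterior beliefs.

# 1 INTRODUCTION

An online auction site disciplines its sellers by publishing what buyers say about them. The site cannot check these reports, and a buyer may profit from lying or prefer not to report at all. The peer prediction method of Miller, Resnick and Zeckhauser (2005) meets both problems with payments that depend on the reports of two buyers, and Jurca and Faltings (2006) find the cheapest such payments by linear programming. These papers concern products of fixed quality. Witkowski (2010) carries the method over to *sanctioning* mechanisms, where quality is chosen by the seller. In his model, which we restate in Section 2, the linear program is feasible if and only if the buyers are uncertain whether the seller is strategic or committed to cooperation. In that case, its solutions support a truthful perfect Bayesian equilibrium.

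The original proof is the only one we know of for this model. It has three lemmas. The first reduces feasibility to a condition on posterior beliefs by means of an auxiliary program, a threshold construction and a rescaling. The other two order the signal probabilities and the type posteriors. A final calculation shows that a buyer's high signal makes the other buyer's high signal more likely.

One can shorten this route with tools from the literature. Positive correlation of the signals is proved for identically distributed signals by Jurca and Faltings (2009) and by Witkowski and Parkes (2012). A strategic seller may treat the two buyers differently, but a covariance computation like that of Dasgupta and Ghosh (2013) covers this case. For payments, one can take a proper scoring rule, the Peer Truth Serum (Faltings, Jurca and Radanovic 2017), or the closed form of Jurca and Faltings (2009, Proposition 3.1). Written out in full, each of these variants still has three tasks: to compute how a signal moves a buyer's belief, to deduce that the chosen rule favors honesty, and to fit the rule to the required margins.

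In this paper, we work in the opposite direction. We write down *expected* payments that visibly satisfy the constraints and solve for the actual payments. This requires only that the belief matrix be invertible, which can be read off from the definition of the model. No correlation is computed and no scoring rule is analyzed.

The ingredients are classical. Obtaining transfers from a belief matrix of full rank is the idea of Crémer and McLean (1985; 1988). Writing a joint distribution as a matrix product is standard, and Kong (2020) uses such products and their determinants in peer prediction. The observations that equal posteriors preclude strict honesty, and that adding a constant makes payments non-negative, both appear in Witkowski's proof. Our contribution is the combination, which reduces the whole argument to one matrix identity. The proof does not rely on any of the cited results.

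# 2 THE MODEL

We use the Feedback Game of Witkowski (2010). Its players are a seller and two buyers $i=1,2$, and $r(i)$ denotes the buyer other than $i$.

## 2.1 SELLER BEHAVIOR

The seller privately knows his type $\theta$, which is either strategic ($\theta_s$) or commitment ($\theta_c$) and is drawn from a common prior. For each buyer he chooses one of the effort levels $q_1,\dots,q_M$. The commitment type chooses $q_M$ for both.

The behavior of the strategic type under honest feedback is an input to the model. It is his best response $\bar q^{12}$ to a given sanctioning mechanism, and it selects $q_m$ for buyer $i$ with probability $Pr(\bar q^i_m)$. Each buyer is cheated with positive probability:

$$Pr(\bar q^i_M)<1 \quad\text{for } i=1,2. \tag{1}$$

## 2.2 THE FEEDBACK GAME

Buyer $i$ observes only her own signal $s^i\in\{s_1,s_2\}=\{l,h\}$. Effort $q_m$ produces signal $s_j$ with probability $f(s_j|q_m)$, where

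$$0<f(h|q_1)<\dots<f(h|q_M)<1. \tag{2}$$

Given the type, the effort and signal of one buyer are independent of those of the other. Witkowski makes this assumption in his Equation 23 and uses it in both directions of his proof.

After seeing her signal, a buyer either abstains or reports a signal. Reporting costs her at most $C\ge 0$, and falsely reporting $s_d$ brings her an external benefit of at most $\Delta(s_d)\ge0$. If she reports $s_d$ and the other buyer reports $s_k$, the mechanism pays her $\tau^i(s_d,s_k)$. Buyers maximize their expected payment plus benefit minus cost.

# 3 MECHANISM FRAMEWORK

## 3.1 SOLUTION CONCEPT

The solution concept is perfect Bayesian equilibrium.

**Definition 1** (Truthfulness). In the *truthful* strategy profile, the strategic seller follows $\bar q^{12}$ and each buyer reports the signal she received.

All probabilities below refer to this profile. By Equation 2, each buyer receives each signal with positive probability, so Bayes' law determines her beliefs.

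## 3.2 BELIEF COMPUTATIONS

Fix a buyer $i$ and let $g^i(s_k|s_j)=Pr(s^{r(i)}=s_k\,|\,s^i=s_j)$. Independence of the signals given the type says that

$$Pr(s^i=s_j)\,g^i(s_k|s_j)=\sum_{\theta}Pr(s^i=s_j|\theta)\,Pr(\theta)\,Pr(s^{r(i)}=s_k|\theta).$$

We collect these probabilities in $2\times2$ matrices:

- $G$ is the belief matrix, with $G_{jk}=g^i(s_k|s_j)$.
- $F^i$ has one row per type, with $F^i_{\theta j}=Pr(s^i=s_j|\theta)$, and likewise $F^{r(i)}$.
- $W$ is diagonal, with the positive entries $Pr(s^i=l)$ and $Pr(s^i=h)$.

The last equation then reads

$$W\,G=(F^i)^{\top}\begin{pmatrix}Pr(\theta_s)&0\\0&Pr(\theta_c)\end{pmatrix}F^{r(i)}. \tag{3}$$

# 4 THE PAYMENT SCHEME

## 4.1 THE LINEAR PROGRAM

Let $T$ be buyer $i$'s payment matrix, with one column for each of her reports: $T_{kd}=\tau^i(s_d,s_k)$. If she receives $s_j$ and reports $s_d$, her expected payment is

$$E_{jd}=\sum_{k=1}^2 g^i(s_k|s_j)\,\tau^i(s_d,s_k),\qquad\text{that is,}\quad E=GT. \tag{4}$$

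For a fixed $\epsilon>0$, Witkowski's linear program in the variables $T$ is the following.

**LP 1.**

$$\begin{aligned}
\min.\quad & B=\sum_{j=1}^2 Pr(s^i=s_j)\,E_{jj}\\
s.t.\quad & E_{jj}-E_{jd}\ge\Delta(s_d)+\epsilon && \text{for } j\ne d && \text{(honesty)}\\
& E_{jj}\ge C+\epsilon && \text{for all } j && \text{(participation)}\\
& T_{kd}\ge0 && \text{for all } k,d.
\end{aligned}$$

## 4.2 FEASIBILITY ANALYSIS

The two statements below are Proposition 4 and Corollary 5 of Witkowski (2010). They concern the model of Section 2 and hold for either buyer and every $\epsilon>0$.

**Proposition 1.** *LP 1 has a feasible solution exactly when $0<Pr(\theta_c)<1$.*

*Proof.* Two probability vectors are linearly dependent only if they are equal. By Equations 1 and 2, each buyer is less likely to receive $h$ from the strategic type than from the commitment type. So $F^1$ and $F^2$ have distinct rows and are invertible. By Equation 3, $G$ is therefore invertible if and only if $0<Pr(\theta_c)<1$.

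If $G$ is singular, its rows are equal, and so are the rows of $E=GT$. The two honesty constraints then add up to $0\ge\Delta(l)+\Delta(h)+2\epsilon$, which is false.

If $G$ is invertible, let $L=\max\{\Delta(l),\Delta(h),C\}+\epsilon$, let $J$ be the all-ones matrix, and put

$$T=L\,G^{-1}+t\,J, \tag{5}$$

with $t\ge0$ so large that no entry is negative. The rows of $G$ sum to one, so $GJ=J$ and

$$E=GT=\begin{pmatrix}L+t&t\\t&L+t\end{pmatrix}.$$

In expectation, an honest report earns $L+t$ and a lie earns $t$, so all constraints hold. □

**Corollary 2.** *Suppose that $0<Pr(\theta_c)<1$. Then each buyer's LP 1 has an optimal solution. Under these payments, or any other feasible ones, the truthful profile is a perfect Bayesian equilibrium of the Feedback Game.*

*Proof.* LP 1 is feasible and its objective is non-negative, so it attains its minimum. Suppose the seller and buyer $r(i)$ are truthful. After either signal, buyer $i$'s beliefs are given by Bayes' law and her expected payments by Equation 4. The honesty constraints make her strictly prefer the truth to a lie, and the participation constraints make her strictly prefer it to abstention. The payments do not enter the seller's payoff, so $\bar q^{12}$ remains his best response to honest feedback. □

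# 5 CONCLUSION

Both directions of Witkowski's characterization follow from Equation 3. When there is only one type, the belief matrix has rank one and no payments can separate the two signals. When both types are possible, it has rank two and the mechanism can prescribe the expected payments up to an additive constant.

The direction in which a signal moves a buyer's belief played no part in the proof, but it is easily recovered. Taking determinants in Equation 3 gives

$$g^i(h|h)-g^i(h|l)=\det G=\frac{Pr(\theta_s)\,Pr(\theta_c)\,\delta_1\,\delta_2}{Pr(s^i=l)\,Pr(s^i=h)},$$

where $\delta_i=f(h|q_M)-Pr(s^i=h|\theta_s)>0$. For $0<Pr(\theta_c)<1$ this is positive, which is the inequality at the end of the original proof. Moreover, every entry of $G^{-1}$ is then at least $-1/\det G$, so one may take $t=L/\det G$ in Equation 5. This gives explicit payments with budget $L\,(1+1/\det G)$, which need not be the minimum.
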